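\documentclass[11pt,leqno]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}

\title{An elementary proof of the kernel approximation theorem\\ for Schr\"odinger bridges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Nakano showed that the Schr\"odinger bridge problem is the limit of McKean--Vlasov control problems over continuous feedbacks, in which a maximum mean discrepancy penalty replaces the terminal constraint. We give a short proof under the same hypotheses. Instead of constructing the optimal drift of the bridge, we tilt the prior by a bounded function of the endpoint, found by a finite-dimensional minimization, and approximate the tilted law using explicit bounded continuous feedbacks. The proof needs no Schr\"odinger system, no smoothness of an $h$-function, and no Markov projection. Ellipticity serves only to show that the value is finite.
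\end{abstract}

\section{Introduction}\label{sec:1}

Write $\mathbb{W}^d=C([0,1],\R^d)$ for the path space, $\mathcal{P}(E)$ for the Borel probability measures on a Polish space $E$, and $Q_t$ for the time-$t$ marginal of $Q\in\mathcal{P}(\mathbb{W}^d)$. A prior $P\in\mathcal{P}(\mathbb{W}^d)$ and two laws $\mu_0,\mu_1\in\mathcal{P}(\R^d)$ determine the Schr\"odinger bridge problem
\begin{equation}
\tag{S}
 H^*:=\inf\{H(Q|P): Q\in\mathcal{P}(\mathbb{W}^d),\ Q_0=\mu_0,\ Q_1=\mu_1\},
\end{equation}
where the relative entropy $H(Q|P)$ equals $\int\log(dQ/dP)\,dQ$ if $Q\ll P$ and $+\infty$ otherwise. For a diffusion prior, (S) amounts to steering the diffusion from $\mu_0$ to $\mu_1$ with least energy; see F\"ollmer \cite{fol}, Dai Pra \cite{dai}, and the survey by L\'eonard \cite{leo}.

Nakano \cite{nak} drops the constraint $Q_1=\mu_1$, charges $\lambda$ times the squared maximum mean discrepancy between $Q_1$ and $\mu_1$, and minimizes over continuous feedback controls. Theorem 3.1 of \cite{nak} says that the resulting values $J^*_\lambda$ tend to $2H^*$ as $\lambda\to\infty$, and that even the weighted penalty vanishes along nearly optimal controls.

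The difficult part is the inequality $J^*_\lambda\le 2H^*$, because its competitors must come from continuous feedbacks. The proof in \cite{nak} uses the optimal drift $\sigma^\T D_x\log h$ of the bridge. It solves the Schr\"odinger system, invokes Jamison's regularity theorem \cite{jam} for $h$, and proves admissibility by localization. Optimality is then verified in a larger class of control systems, with the help of F\"ollmer's drift representation for laws of finite entropy. A later paper of Nakano \cite[Section 4]{nak2} uses that representation together with a Markov projection. There the prior is a scaled Brownian motion, and the control class is enlarged to Borel drifts paired with weak solutions, so as to be closed under the projection.

Related penalizations are studied by Hern\'andez and Tangpi \cite{her-tan}, Garg et al.~\cite{gar}, and Ma et al.~\cite{ma}. Bayraktar et al.~\cite{bay} treat kinetic priors and minimize over path measures, so that the bridge is automatically a competitor. For fixed penalty weights and smoother data, Ouyang and Pham \cite{ouy-pha} obtain Lipschitz optimal feedbacks from Bellman equations and a fixed point theorem.

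Our purpose is to prove the theorem of \cite{nak}, with its original prior and control class, without finding any optimal control. Since the terminal law is only penalized, it is enough to come close to $\mu_1$, and this can be done with bounded objects in two steps.
\begin{enumerate}
\item Minimizing one smooth function on $\R^k$ gives a bounded tilt of $P$ that has entropy at most $H^*$ and nearly matches $k$ generalized moments of $\mu_1$ (Lemma \ref{lem:tilt}).
\item Correlating the tilt with a short Brownian increment gives bounded continuous feedbacks that recover its law and its entropy in the limit (Lemma \ref{lem:feedback}).
\end{enumerate}
The convergence statements then follow from a single chain of inequalities.

Both devices have precedents. Replacing a marginal constraint by finitely many moment constraints belongs to the theory of entropy projections; see Csisz\'ar \cite{csi}, F\"ollmer and Gantert \cite{fol-gan}, and Nutz \cite{nut}. Quadratic regularization of the dual is familiar in maximum entropy estimation \cite{dud}. The Brownian increment formula is the one used to discretize backward SDEs by Bouchard and Touzi \cite{bou-tou} and Zhang \cite{zha}. What we add is their combination as a proof of $J^*_\lambda\le2H^*$. The product coupling that gives $H^*<\infty$ is standard (see \cite{leo} and \cite[Proposition 2.9]{bay}), and the closing compactness argument is a shorter form of the one in \cite{nak}.

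Section \ref{sec:2} records the two properties of the penalty that we need. Section \ref{sec:3} sets up the control problems and states the theorem, and Section \ref{sec:4} proves it.

As for notation, $x^\T$ is the transpose of $x$, and $\mathbb{Q}X^{-1}$ is the law of $X$ under $\mathbb{Q}$. Functions in $C^1_b$ are bounded and continuous together with their first derivatives, and $C_0(\R^d)$ consists of the continuous functions vanishing at infinity. The constant $C$ may change from line to line.

\section{Hilbert space embeddings and the penalty}\label{sec:2}

Fix a real symmetric kernel $K$ on $\R^d$ with the following property.
\begin{enumerate}
\item[(A1)] $K(x,y)=\Phi(x-y)$, where $\Phi$ is continuous and integrable, and the Fourier transform $\widehat\Phi$ is integrable and everywhere strictly positive.
\end{enumerate}
Such a kernel is bounded and positive definite. The \emph{maximum mean discrepancy} $\gamma(\mu,\nu)$ of $\mu,\nu\in\mathcal{P}(\R^d)$ is the supremum of $|\int f\,d(\mu-\nu)|$ over the unit ball of the reproducing kernel Hilbert space of $K$. Equivalently,
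\begin{equation}
\label{eq:mmd}
 \gamma(\mu,\nu)^2=\iint K(x,y)\,(\mu-\nu)(dx)\,(\mu-\nu)(dy).
\end{equation}
This identity and the Fourier formula below can be found in Sriperumbudur et al.~\cite{sri}.

\begin{prop}
\label{prop:mmd}
Under $(A1)$, the function $\mu\mapsto\gamma(\mu,\mu_1)$ is weakly continuous on $\mathcal{P}(\R^d)$ and vanishes exactly at $\mu_1$.
\end{prop}
\begin{proof}
Fourier inversion gives $\Phi(x)=\int e^{iz^\T x}\rho(z)\,dz$, where $\rho$ is a positive multiple of $\widehat\Phi$. Hence \eqref{eq:mmd} becomes
\[
 \gamma(\mu,\mu_1)^2=\int|\tilde\mu(z)-\tilde\mu_1(z)|^2\rho(z)\,dz,
\]
with tildes denoting characteristic functions. Continuity follows by dominated convergence. Since $\rho>0$, the integral is zero exactly when the continuous functions $\tilde\mu$ and $\tilde\mu_1$ coincide.
\end{proof}

\section{Kernel-penalized control problems}\label{sec:3}

The setting is that of \cite{nak}. A filtered probability space $(\Omega,\mathcal{F},\{\mathcal{F}_t\},\mathbb{P})$ with the usual conditions carries an $m$-dimensional $\{\mathcal{F}_t\}$-Brownian motion $W$ and an $\mathcal{F}_0$-measurable variable $\xi$ with law $\mu_0$. Expectation under $\mathbb{P}$ is written $\E$. We are given Borel coefficients $b:[0,1]\times\R^d\to\R^d$ and $\sigma:[0,1]\times\R^d\to\R^{d\times m}$, and we put $a=\sigma\sigma^\T$. The hypotheses on these data are the following.
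\begin{enumerate}
\item[(A2)] For $\ell=0,1$, the law $\mu_\ell$ has a density $\rho_\ell>0$, and
\[
 \int\left\{|x|^2\rho_0(x)+(|x|^2+\log\rho_1(x))\rho_1(x)\right\}dx<\infty.
\]
\item[(A3)] Both $b$ and $\sigma$ are bounded, and Lipschitz in $x$ with a constant independent of $t$.
\item[(A4)] The entries of $a$ lie in $C^1_b([0,1]\times\R^d)$, their spatial derivatives are H\"older continuous in $(t,x)$, and $z^\T a(t,x)z\ge c_0|z|^2$ for some $c_0>0$ and all $t,x,z$.
\end{enumerate}
Let $X$ be the strong solution of
\begin{equation}
\label{eq:sde}
 dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dW_t,\qquad X_0=\xi,
\end{equation}
and let $X^{t,x}$ solve the same equation on $[t,1]$ starting from $x$. The prior is
\begin{equation}
\tag{A5}
 P=\mathbb{P}X^{-1}.
\end{equation}
As in \cite{nak}, we quote Aronson's lower bound \cite{aro1,aro2}: under (A3) and (A4), the variable $X_1^{0,x}$ has a jointly measurable density $p(x,y)$, and for some $C_1\ge1$,
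\begin{equation}
\label{eq:aronson}
 p(x,y)\ge C_1^{-1}e^{-C_1|x-y|^2},\qquad x,y\in\R^d.
\end{equation}

For a progressively measurable $\R^m$-valued process $\beta$ with $\int_0^1|\beta_t|^2dt<\infty$ a.s., set
\[
 Z(\beta)=\exp\left(\int_0^1\beta_t^\T dW_t-\frac12\int_0^1|\beta_t|^2dt\right),\qquad
 I(\beta)=\E\left[Z(\beta)\int_0^1|\beta_t|^2dt\right].
\]
When $\beta_t=u(t,X_t)$, we write $Z(u)$ and $I(u)$. The class $\mathcal{U}$ of admissible controls consists of the Borel maps $u:[0,1]\times\R^d\to\R^m$ that are continuous on $[0,1)\times\R^d$ and satisfy $\int_0^1|u(t,X_t)|^2dt<\infty$ a.s.\ and $\E Z(u)=1$. By Novikov's criterion, it contains every bounded continuous map. For $u\in\mathcal{U}$, define $d\mathbb{Q}^u=Z(u)\,d\mathbb{P}$ and $Q^u=\mathbb{Q}^uX^{-1}$. Under $\mathbb{Q}^u$ the process $X$ has drift $b+\sigma u$, and $I(u)$ is the expected energy of the control. The penalized problem with weight $\lambda>0$ is
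\begin{equation}
\tag{C$_\lambda$}
 J^*_\lambda:=\inf_{u\in\mathcal{U}}J_\lambda(u),\qquad J_\lambda(u):=I(u)+\lambda\gamma(Q^u_1,\mu_1)^2.
\end{equation}
Given positive numbers $\varepsilon_n\searrow0$ and $\lambda_n\nearrow\infty$, let $u_n\in\mathcal{U}$ be any controls with
\[
 J_{\lambda_n}(u_n)\le J^*_{\lambda_n}+\varepsilon_n.
\]

The following is Theorem 3.1 of \cite{nak}, together with the convergence of path laws obtained in its proof.

\begin{thm}
\label{thm:main}
Under $(A1)$--$(A5)$, the value $H^*$ is finite, and
\begin{gather}
\label{eq:value}
 H^*=\frac12\sup_{\lambda>0}\inf_{u\in\mathcal{U}}J_\lambda(u),\\
\label{eq:limits}
 \lim_{n\to\infty}\sqrt{\lambda_n}\,\gamma(Q^{u_n}_1,\mu_1)=0,\qquad
 \frac12\lim_{n\to\infty}J_{\lambda_n}(u_n)=H^*.
\end{gather}
In addition, $(S)$ has a unique solution, and $Q^{u_n}$ converges weakly to it.
\end{thm}

\begin{rem}
The proof uses (A2) and (A4) only to show that $H^*<\infty$. Whenever this finiteness is known, the theorem therefore holds for arbitrary marginals and degenerate $\sigma$. The same proof applies if $\mathcal{U}$ is reduced to the bounded continuous maps, or if $\gamma(\cdot,\mu_1)$ is replaced by any nonnegative function with the two properties in Proposition \ref{prop:mmd}.
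\end{rem}

\begin{rem}
Some approximation is needed at this level of generality, since (A3) and (A4) do not make $\sigma$ continuous in time. For instance, take $d=m=1$, $b=0$, and let $\sigma$ switch from $1$ to $-1$ at $t=1/2$. The feedback $\sigma D_x\log h$ used in \cite{nak} then jumps at $t=1/2$, and so lies outside $\mathcal{U}$, unless $h(1/2,\cdot)$ is constant. The proof below covers such coefficients.
\end{rem}

\section{Proof of Theorem \ref{thm:main}}\label{sec:4}

We start with four textbook facts; for the stochastic calculus, see \cite[Chapters 3 and 5]{kar-shr}.

\begin{enumerate}
\item[(F1)] The variable $X_1^{t,x}$ is a measurable function of $x$ and of the increments of $W$ after time $t$, and $X_1=X_1^{t,X_t}$ a.s. Moreover,
\[
 \E|X_1^{t,x}-X_1^{s,y}|^2\le C(|x-y|^2+|t-s|).
\]
Indeed, for $t\le s$, boundedness of the coefficients gives this bound for $\E|X_s^{t,x}-y|^2$, and Gronwall's lemma carries it from time $s$ to time $1$.

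\item[(F2)] Every square-integrable function $F$ of $(\xi,W)$ equals $\E[F|\xi]+\int_0^1\zeta_t^\T dW_t$ for a progressively measurable $\zeta$ with $\E\int_0^1|\zeta_t|^2dt<\infty$. For products $F_1(\xi)F_2(W)$ this is It\^o's representation theorem, and such products span a dense subspace.

\item[(F3)] If $\E Z(\beta)=1$ and $I(\beta)<\infty$, then $I(\beta)=2\E[Z(\beta)\log Z(\beta)]$. Indeed, $B=W-\int_0^\cdot\beta_tdt$ is a Brownian motion under $Z(\beta)\,d\mathbb{P}$ by Girsanov's theorem, and in $\log Z(\beta)=\int_0^1\beta_t^\T dB_t+\frac12\int_0^1|\beta_t|^2dt$ the first term has mean zero under this measure.

\item[(F4)] The function $H(\cdot|P)$ is nonnegative, weakly lower semicontinuous, and strictly convex where finite, and its sublevel sets are weakly compact \cite[Section 1.4]{dup-ell}.
\end{enumerate}

Let $\mathcal{G}$ be the set of Lipschitz functions $g$ on $\R^d$ with $0<\inf g\le\sup g<\infty$. For $g\in\mathcal{G}$, define
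\[
 h_g(t,x)=\E\,g(X_1^{t,x}),\qquad \frac{dR^g}{dP}(w)=\frac{g(w(1))}{h_g(0,w(0))}.
\]
This density has conditional mean one given $w(0)$, so $R^g\in\mathcal{P}(\mathbb{W}^d)$ and $R^g_0=\mu_0$. The first lemma says that these laws approach the terminal constraint without exceeding the entropy $H^*$.

\begin{lem}
\label{lem:tilt}
If $H^*<\infty$, there are $g_k\in\mathcal{G}$ such that $H(R^{g_k}|P)\le H^*$ for all $k$ and $R^{g_k}_1\to\mu_1$ weakly.
\end{lem}
\begin{proof}
Choose compactly supported Lipschitz functions $\phi_1,\phi_2,\ldots$ that are dense in $C_0(\R^d)$ for the uniform norm. Fix $k$, and let $\psi:\R^d\to\R^k$ have components $\phi_j-\int\phi_j\,d\mu_1$, $j\le k$. For $\theta\in\R^k$ and $g=e^{\theta^\T\psi}\in\mathcal{G}$, write $R^\theta=R^g$ and
\[
 \Lambda(\theta)=\int\log\E\exp\left(\theta^\T\psi(X_1^{0,x})\right)\mu_0(dx).
\]
As $\psi$ is bounded, we may differentiate under the integrals, which gives $\nabla\Lambda(\theta)=\int\psi\,dR^\theta_1$. Also, every $Q\in\mathcal{P}(\mathbb{W}^d)$ with $Q_0=\mu_0$ satisfies
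\begin{equation}
\label{eq:log}
 \int\log\frac{dR^\theta}{dP}\,dQ=\theta^\T\int\psi\,dQ_1-\Lambda(\theta).
\end{equation}
If moreover $Q_1=\mu_1$, then $\int\psi\,dQ_1=0$, and so $0\le H(Q|R^\theta)=H(Q|P)+\Lambda(\theta)$. Thus $\Lambda\ge-H^*$.

Consequently $\Lambda(\theta)+|\theta|^2/(2k)$ tends to infinity with $|\theta|$ and has a minimizer, at which $\theta=-k\int\psi\,dR^\theta_1$. For this $\theta$, formula \eqref{eq:log} with $Q=R^\theta$ yields
\[
 H(R^\theta|P)+k\left|\int\psi\,dR^\theta_1\right|^2=-\Lambda(\theta)\le H^*.
\]
Put $g_k=e^{\theta^\T\psi}$. Then $H(R^{g_k}|P)\le H^*$, and $|\int\phi_j\,d(R^{g_k}_1-\mu_1)|^2\le H^*/k$ for $j\le k$. Hence $R^{g_k}_1\to\mu_1$ vaguely, and therefore weakly, since $\mu_1$ is a probability measure.
\end{proof}

The second lemma passes from these laws to feedback controls.

\begin{lem}
\label{lem:feedback}
For each $g\in\mathcal{G}$ there are bounded continuous $v_\delta\in\mathcal{U}$, $\delta>0$, such that $Q^{v_\delta}\to R^g$ in total variation and $I(v_\delta)\to2H(R^g|P)$ as $\delta\searrow0$.
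\end{lem}
\begin{proof}
Put $t_\delta=(t+\delta)\wedge1$ and $\Delta_t=W_{t_\delta}-W_t$, and define
\[
 v_\delta(t,x)=\frac{\E[g(X_1^{t,x})\Delta_t]}{\delta\,h_g(t,x)},\qquad (t,x)\in[0,1]\times\R^d.
\]
The variables $g(X_1^{t,x})$ and $\Delta_t$ are continuous in $(t,x)$ as elements of $L^2(\mathbb{P})$, the first by (F1). Since $h_g\ge\inf g>0$, the function $v_\delta$ is continuous. Next, $X_1^{t_\delta,x}$ is independent of the centered variable $\Delta_t$, so the Cauchy--Schwarz inequality and (F1) give
\[
 \left|\E[g(X_1^{t,x})\Delta_t]\right|
 =\left|\E\left[\left(g(X_1^{t,x})-g(X_1^{t_\delta,x})\right)\Delta_t\right]\right|
 \le C\sqrt\delta\cdot\sqrt\delta.
\]
Thus $|v_\delta|\le C$ uniformly in $\delta$, and in particular $v_\delta\in\mathcal{U}$.

By (F2), the martingale $M_t=\E[g(X_1)|\mathcal{F}_t]\ge\inf g$ has the form $M_0+\int_0^t\zeta_s^\T dW_s$. By (F1), $M_t=h_g(t,X_t)$. With $\beta=\zeta/M$ we have $dM_t=M_t\beta_t^\T dW_t$, and hence
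\begin{equation}
\label{eq:density}
 Z(\beta)=\frac{M_1}{M_0}=\frac{dR^g}{dP}(X).
\end{equation}
Using (F1) again, and then the conditional It\^o isometry, we find for each $t$ that
\[
 M_t\,v_\delta(t,X_t)=\frac1\delta\,\E[M_1\Delta_t\,|\,\mathcal{F}_t]
 =\E\left[\left.\frac1\delta\int_t^{t_\delta}\zeta_s\,ds\,\right|\mathcal{F}_t\right]\quad\text{a.s.}
\]
Subtract $M_t\beta_t=\zeta_t$ and apply Jensen's inequality to get
\[
 \E\int_0^1|v_\delta(t,X_t)-\beta_t|^2dt
 \le\frac1{(\inf g)^2}\,\E\int_0^1\left|\frac1\delta\int_t^{t_\delta}\zeta_s\,ds-\zeta_t\right|^2dt.
\]
The right side tends to zero by the $L^2$-continuity of time translations, applied to $\zeta$ extended by zero outside $[0,1]$.

It follows that $|\beta|\le C$ almost everywhere, and that
\[
 Z(v_\delta)\to Z(\beta),\qquad \int_0^1|v_\delta(t,X_t)|^2dt\to\int_0^1|\beta_t|^2dt
\]
in probability. All these densities have mean one, so the first convergence holds in $L^1(\mathbb{P})$ by Scheff\'e's lemma. In view of \eqref{eq:density}, $Q^{v_\delta}\to R^g$ in total variation. The variables in the second convergence are uniformly bounded, so also $I(v_\delta)\to I(\beta)$. Finally, $I(\beta)=2H(R^g|P)$ by (F3) and \eqref{eq:density}.
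\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Step (i). We show that $H^*<\infty$. The inequality $r\log(r/q)\ge-q$ for $r,q>0$ gives $\rho_1\log\rho_1\ge-\frac12|x|^2\rho_1-e^{-|x|^2/2}$. So (A2) implies that $\mu_0$ and $\mu_1$ have finite second moments and that $\rho_1\log\rho_1$ is integrable. Define $Q$ by
\[
 \frac{dQ}{dP}(w)=\frac{\rho_1(w(1))}{p(w(0),w(1))}.
\]
Under $Q$ the endpoints have joint law $\mu_0\otimes\mu_1$. Therefore, by \eqref{eq:aronson},
\[
 H^*\le H(Q|P)\le\iint\left(\log\rho_1(y)+\log C_1+C_1|x-y|^2\right)\mu_0(dx)\,\mu_1(dy)<\infty.
\]

Step (ii). Fix $\lambda>0$. By Lemma \ref{lem:feedback} and Proposition \ref{prop:mmd}, every $g\in\mathcal{G}$ satisfies
\[
 J^*_\lambda\le\lim_{\delta\searrow0}J_\lambda(v_\delta)=2H(R^g|P)+\lambda\gamma(R^g_1,\mu_1)^2.
\]
Taking $g=g_k$ from Lemma \ref{lem:tilt} and letting $k\to\infty$, we obtain $J^*_\lambda\le2H^*$.

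Step (iii). For $u\in\mathcal{U}$, the stochastic exponential defining $Z(u)$ is a martingale starting from one, so $Q^u_0=\mu_0$. Also $(dQ^u/dP)(X)=\E[Z(u)|X]$, so Jensen's inequality and (F3) give $2H(Q^u|P)\le I(u)$; this is trivial if $I(u)=\infty$. Write $H_n=H(Q^{u_n}|P)$ and $\gamma_n=\gamma(Q^{u_n}_1,\mu_1)$. By Step (ii),
\begin{equation}
\label{eq:chain}
 2H_n+\lambda_n\gamma_n^2\le J_{\lambda_n}(u_n)\le J^*_{\lambda_n}+\varepsilon_n\le2H^*+\varepsilon_n.
\end{equation}
Thus $\gamma_n\to0$, and $\{Q^{u_n}\}$ is relatively compact by (F4). Each limit point $\hat Q$ has $\hat Q_0=\mu_0$, and $\hat Q_1=\mu_1$ by Proposition \ref{prop:mmd}. Taking $\hat Q$ along a subsequence that realizes $\liminf_nH_n$, we get
\[
 H^*\le H(\hat Q|P)\le\liminf_{n\to\infty}H_n.
\]
Now \eqref{eq:chain} forces
\[
 H_n\to H^*,\qquad\lambda_n\gamma_n^2\to0,\qquad J_{\lambda_n}(u_n)\to2H^*,\qquad J^*_{\lambda_n}\to2H^*.
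\]
This proves \eqref{eq:limits} and, together with Step (ii), \eqref{eq:value}. Since $H_n\to H^*$, lower semicontinuity shows that every limit point solves (S). By strict convexity there is only one solution, so the whole sequence $\{Q^{u_n}\}$ converges to it.
\end{proof}

\end{document}
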